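\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.55cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\sK}{\mathsf K}
\newcommand{\sM}{\mathsf M}
\newcommand{\sT}{\mathsf T}
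\newcommand{\sO}{\mathsf O}
\newcommand{\sP}{\mathsf P}
\newcommand{\sX}{\mathsf X}
\newcommand{\lL}{\lesssim_\Lambda}

\title{Accelerated Convergence of Hessian-free High-resolution\\ Monte Carlo Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hessian-free high-resolution Monte Carlo (HFHRMC) adds position diffusion to kinetic Langevin Monte Carlo (KLMC), in analogy with Nesterov's method. Its known complexity bounds are no better in order than those of KLMC, and are at least linear in the condition number $\kappa$. We prove that position diffusion improves the order. For every log-concave target whose potential has a Lipschitz gradient, HFHRMC reaches total variation error $\varepsilon$ in $\widetilde O(\kappa^{3/5}d^{O(1)}/\varepsilon)$ iterations. For strongly convex potentials this includes the Gaussian cold start. At high accuracy the bound improves to the fully accelerated order $\widetilde O(\sqrt{\kappa d}/\varepsilon)$. No tuning improves on this order, and every tuning of KLMC needs $\Omega(\kappa\sqrt d/\varepsilon)$ iterations. Upper bounds of the same kind hold for Sharma's Nesterov sampler, whose acceleration was known only for Gaussian targets. No regularity of the Hessian is assumed. The proof constructs a modified density that is invariant to fourth order, and uses convexity to absorb the remaining defect into the dissipation created by the position noise.
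\end{abstract}

\paragraph{Keywords.}
Hessian-free high-resolution; Monte Carlo sampling; Nesterov acceleration; Poincar\'e inequality; hypocoercivity; iteration complexity.

\section{Introduction}

We study the problem of sampling from a probability measure
\begin{equation}
\mu(\dd q)\propto e^{-U(q)}\,\dd q
\end{equation}
on $\R^d$ by evaluating $\nabla U$, a basic task in Bayesian inference and machine learning. The potential $U$ is convex, $\nabla U$ is $L$-Lipschitz, and $\mu$ has spectral gap at least $m$. Our main concern is the dependence of the cost on $\kappa=L/m$.

The \emph{overdamped Langevin dynamics} $\dd q_t=-\nabla U(q_t)\dd t+\sqrt2\,\dd W_t$ relaxes at rate $m$. Adding a momentum gives the \emph{underdamped Langevin dynamics} (ULD). Starting from the high-resolution description of Nesterov's method \cite{SDJS}, Li, Zha and Tao \cite{LZT} combined the two into the \emph{Hessian-free high-resolution} (HFHR) dynamics
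\begin{equation}\label{eq:SDE}
\begin{cases}
\dd q_t=(p_t-\alpha\nabla U(q_t))\,\dd t+\sqrt{2\alpha}\,\dd W^q_t,\\
\dd p_t=(-\nabla U(q_t)-\gamma p_t)\,\dd t+\sqrt{2\gamma}\,\dd W^p_t,
\end{cases}
\qquad\alpha\ge0,\ \gamma>0,
\end{equation}
which is ULD when $\alpha=0$. Freezing the force over a step of length $h$ gives the \emph{HFHRMC} algorithm \cite{CDOP,LWWZ}:
\begin{equation}\label{eq:alg}
P_{k+1}=aP_k-b\nabla U(Q_k)+\eta^p_k,\qquad
Q_{k+1}=Q_k+bP_k-\bar c\,\nabla U(Q_k)+\eta^q_k .
\end{equation}
Here $a=e^{-\gamma h}$, $b=(1-a)/\gamma$ and $\bar c=(h-b)/\gamma+\alpha h$. The noise is centered Gaussian and independent across steps and coordinates. In each coordinate,
\[
\Var\eta^p_k=1-a^2,\qquad \operatorname{Cov}(\eta^q_k,\eta^p_k)=b(1-a),\qquad \Var\eta^q_k=2\bar c-b^2 .
\]
The case $\alpha=0$ is KLMC \cite{CCBJ,DRD}.

In continuous time, ULD already relaxes at rate $\sqrt m$, both in $L^2$ \cite{CLW} and, under a logarithmic Sobolev inequality, in entropy \cite{Lu}. The question behind \eqref{eq:SDE} is whether $\alpha>0$ lets an algorithm keep this speed-up, as the gradient correction does in optimization. Lv, Wang, Wang and Zhu \cite{LWWZ} extend the $L^2$ rate to \eqref{eq:SDE} and analyze \eqref{eq:alg} by Girsanov's theorem. For convex $U$ and $L=1$, their optimized complexity is $\widetilde O(\kappa\sqrt d/\varepsilon)$, the same as for KLMC \cite{Lehec}. The coefficient $\alpha$ that minimizes their bound tends to zero with $\varepsilon$.

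Other recent work shows how hard it is to keep the speed-up after discretization. Bou-Rabee \cite{BR1} and Sharma \cite{Sharma} prove non-acceleration results for schemes with heavy-ball structure. Sharma also proposes a sampler whose deterministic part is Nesterov's recursion, and proves accelerated sampling for Gaussian targets. For general targets, the best bound we know for an unadjusted Langevin scheme is $\widetilde O(\kappa^{5/6}d^{1/3}\varepsilon^{-2/3})$, which follows from \cite{ACZ,Lu}. Exact simulation of ULD by rejection sampling costs $\widetilde O(\kappa^{2/3}d^{1/3})$ \cite{CCRZ}. Metropolis-adjusted kinetic samplers have square-root bounds with an additional term that involves a Lipschitz constant of the Hessian \cite{BR2,BR3}. Without Hessian regularity, the randomized Hamiltonian sampler of \cite{BR3} needs $\widetilde\Omega(\kappa^{2/3})$ gradients. Outside the Langevin family, the proximal bouncy particle sampler attains $\widetilde O(\kappa^{1/2}d^{1/4})$ from a warm start \cite{CCLZ}.

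\paragraph{Contributions.}
We normalize $L=1$. As in \cite{LWWZ}, $\widetilde O$ hides powers of logarithms, including the logarithm of the initial $\chi^2$ divergence.
\begin{itemize}
\item With $\gamma=\kappa^{-1/2}$ and $\alpha$ of order $\kappa^{-1/10}$, up to powers of $d$ and logarithms, HFHRMC has complexity $\widetilde O(\kappa^{3/5}d^{O(1)}/\varepsilon)$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:complexity}). To our knowledge, $3/5$ is the smallest exponent proved for a discretization of a Langevin diffusion under a Lipschitz gradient alone.
\item At high accuracy, a constant $\alpha$ gives complexity $\widetilde O(\sqrt{\kappa d}/\varepsilon)$. This improves \cite{LWWZ} by a factor $\sqrt\kappa$. Proposition~\ref{prop:lower} shows that this order is optimal, and that it is lost when $\alpha\to0$.
\item The analysis also covers the Nesterov sampler of \cite{Sharma} (Corollary~\ref{cor:nesterov}).
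\item The main tool is Proposition~\ref{prop:form}, which bounds the discretization defect by the Dirichlet form of the chain \emph{without friction}. This removes the factor $\gamma^{-1}$ that the Girsanov argument attaches to the force error.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:prelim} gives the assumptions. Section~\ref{sec:discrete} states and proves the upper bounds. Section~\ref{sec:lower} treats the choice of $\alpha$, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} constructs the modified density.

\section{Preliminaries and Assumptions}\label{sec:prelim}

\paragraph{Notation.}
The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ is equality up to such constants. We identify measures with their Lebesgue densities, and $\int f$ is a Lebesgue integral. The operator $\Pi$ integrates the variable $p$ against $\cN(0,I_d)$.

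\begin{assumption}[Convexity and smoothness]\label{ass:smooth}
The potential $U$ is convex and $\nabla U$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Position Poincar\'e inequality]\label{ass:PI}
For some $m>0$ and all $g\in H^1(\mu)$, we have $\Var_\mu(g)\le m^{-1}\mu(|\nabla g|^2)$.
\end{assumption}

\begin{assumption}[Initialization]\label{ass:init}
The variables $Q_0\sim\nu_0$ and $P_0\sim\cN(0,I_d)$ are independent, and $\mathcal R_0:=\log(1+\chi^2(\nu_0\Vert\mu))$ is finite.
\end{assumption}

\begin{remark}[Normalization and cold starts]\label{rem:cold}
Rescaling space and time by $\sqrt L$ replaces $(\alpha,\gamma,h)$ by $(\alpha\sqrt L,\gamma/\sqrt L,h\sqrt L)$. We therefore take $L=1$ and $m=1/\kappa\le1$ throughout. If $U$ is $m$-strongly convex with minimizer $q_\star$, then Assumption~\ref{ass:PI} holds, and the cold start $\nu_0=\cN(q_\star,I_d)$ has $\mathcal R_0\le\frac d2\log\kappa$.
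\end{remark}

We use four known facts. Let $V$ be smooth with $0\preceq H:=\nabla^2V\preceq2I_d$, and let $\mu_V\propto e^{-V}$ be a probability measure. Write $A_q=-\Delta_q+\nabla V\cdot\nabla_q$.
\begin{enumerate}
\item[(F1)] We have $\mu_V(e^{|\nabla V|^2/8})\le2^{d/2}$ \cite[proof of Lemma~4.3]{LWWZ}.
\item[(F2)] The operator $A_q$ is essentially self-adjoint on $C_c^\infty$. Integration by parts gives Bochner's identity and its version for bounded Lipschitz vector fields $j$:
\begin{align}
\mu_V\big((A_q\psi)^2\big)&=\mu_V\big(|\nabla^2\psi|_{\rm F}^2+\nabla\psi\cdot H\nabla\psi\big),\qquad\psi\in D(A_q),\label{eq:bochner}\\
\mu_V\big((\nabla V\cdot j-\nabla\cdot j)^2\big)&=\mu_V\big(\operatorname{tr}[(\nabla j)^2]+j\cdot Hj\big).\label{eq:bochner-vector}
\end{align}
See \cite[Appendix~A]{LWWZ} for the domain statements.
\item[(F3)] A log-concave density $f$ on $\R^d$ satisfies $\Var_f(\log f)\le d$ \cite{FMW}.
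\item[(F4)] Two log-concave probability measures at total variation distance at most $1/2$ have spectral gaps within a universal factor of each other \cite{Milman}.
\end{enumerate}

\section{Discrete-Time Analysis}\label{sec:discrete}

\subsection{Non-asymptotic convergence bound and iteration complexity}

Our main estimate holds at the friction for which ULD is accelerated.

\begin{theorem}[Accelerated TV bound for HFHRMC]\label{thm:main}
There are universal constants $\alpha_0,C_0,C_1>0$ with the following property. Suppose Assumptions~\ref{ass:smooth}--\ref{ass:init} hold. Let $\gamma=\kappa^{-1/2}$ and $\ell_h=\mathcal R_0+\log(e\kappa d/h)$, and assume
\[
0<\alpha\le\alpha_0,\qquad \frac h\alpha\le\frac{\alpha_0}{\sqrt d},\qquad
h+\alpha^{3/2}\kappa^{1/4}h\le(d+\ell_h)^{-C_1}.
\]
Then, for $N=\lceil C_0\ell_h\sqrt\kappa/h\rceil$,
\begin{equation}\label{eq:main}
\|\Law(Q_N)-\mu\|_{\TV}\le C\ell_h\sqrt d\,\frac h\alpha
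+(d+\ell_h)^C\alpha^{3/2}\kappa^{1/4}h\,
\min\Big\{1,\Big(\frac h\alpha\Big)^{1/10}+\kappa^{1/4}\sqrt h\Big\}.
\end{equation}
\end{theorem}

The first term is a temperature error. Freezing the force heats the chain and position diffusion cools it, and the ratio $h/\alpha$ of the two effects does not involve $\kappa$. We take $\alpha$ as large as the second term permits.

\begin{corollary}[Iteration complexity of HFHRMC]\label{cor:complexity}
Suppose Assumptions~\ref{ass:smooth}--\ref{ass:init} hold. Let $0<\varepsilon\le1$ and $\ell_\varepsilon=\mathcal R_0+\log(e\kappa d/\varepsilon)$. There are universal constants $c_2,C_2$ such that the tuning
\[
\gamma=\kappa^{-1/2},\qquad h=\frac{c_2\alpha\varepsilon}{\ell_\varepsilon\sqrt d},
\]
with $N$ as in Theorem~\ref{thm:main}, gives $\|\Law(Q_N)-\mu\|_{\TV}\le\varepsilon$ in each of the following cases.
\begin{enumerate}
\item[(i)] For any $\varepsilon$, take $\alpha=\kappa^{-1/10}(d+\ell_\varepsilon)^{-C_2}$. Then
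$\displaystyle N\le(d+\ell_\varepsilon)^C\,\frac{\kappa^{3/5}}\varepsilon$.
\item[(ii)] If $\varepsilon\le\kappa^{-5/2}(d+\ell_\varepsilon)^{-C_2}$, take $\alpha=\alpha_0$. Then
$\displaystyle N\le C\ell_\varepsilon^2\,\frac{\sqrt{\kappa d}}\varepsilon$.
\end{enumerate}
\end{corollary}

The Nesterov sampler of \cite[(3.12)--(3.13)]{Sharma} is the recursion
\begin{equation}\label{eq:NS}
\begin{split}
Y_{k+1}&=Y_k+Z_k-hb(1+a)\nabla U(Y_k)+\sqrt{2h/\gamma}\;\theta_+\xi_k,\\
Z_{k+1}&=aZ_k-hba^2\nabla U(Y_k)+\sqrt{2h/\gamma}\,(a\theta_++\theta_-)\xi_k,
\end{split}
\end{equation}
where $\theta_\pm=\frac{1-a}2\pm\sqrt{a(1-a^2)/2}$ and the $\xi_k$ are independent standard Gaussian vectors. Without noise, it is Nesterov's method with step $hb$ and momentum $a$.

\begin{corollary}[Iteration complexity of the Nesterov sampler]\label{cor:nesterov}
In the setting of Corollary~\ref{cor:complexity}, start \eqref{eq:NS} from $\nu_0\otimes\cN(0,h^2I_d)$. Take $\gamma=\kappa^{-1/2}$ and
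$h=\min\{c_2\varepsilon/(\ell_\varepsilon\sqrt d),\ \varepsilon^{2/5}\kappa^{-1/10}(d+\ell_\varepsilon)^{-C_2}\}$.
Then $\|\Law(Y_N)-\mu\|_{\TV}\le\varepsilon$ for $N=\lceil C_0\ell_h\sqrt\kappa/h\rceil$, and
\[
N\le C\ell_\varepsilon^2\frac{\sqrt{\kappa d}}\varepsilon+(d+\ell_\varepsilon)^C\frac{\kappa^{3/5}}{\varepsilon^{2/5}}.
\]
\end{corollary}

\begin{remark}[Comparison with recent results]
By Remark~\ref{rem:cold}, Corollary~\ref{cor:complexity}(i) keeps its form from the Gaussian cold start. Its exponent $3/5$ is below the $5/6$ of \cite{ACZ,Lu} and the $2/3$ of \cite{CCRZ}, and also below the lower bound $2/3$ for the sampler of \cite{BR3}. We have not optimized the power of $d$, so this is an improvement when $\kappa$ is large compared with $d$ and $1/\varepsilon$. In (ii), a cold start contributes $d\log\kappa$ to $\ell_\varepsilon$. Neither bound improves the warm-start query complexity of the event-driven algorithm in \cite{CCLZ}. Our results concern fixed-step recursions with one gradient per step and no rejection.
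\end{remark}

\subsection{Functional framework and the Dirichlet-form estimate}\label{sec:framework}

\paragraph{A normal form.}
Fix $\tau,s,\beta,\vartheta,\vartheta_0>0$ and $a\in(0,1)$, and put $V=\beta U$. Consider the chain
\begin{equation}\label{eq:NF}
\begin{split}
p_k^+&=p_k-\tau\nabla V(q_k),\\
q_{k+1}&=q_k+\tau p_k^+-s^2\nabla V(q_k)+\sqrt2\,s\,\xi_k,\\
p_{k+1}&=ap_k^++\sqrt{\vartheta(1-a^2)}\,\zeta_k,
\end{split}
\end{equation}
started from $\nu_0\otimes\cN(0,\vartheta_0I_d)$, with independent standard Gaussian vectors $\xi_k,\zeta_k$. Both algorithms have this form once the momentum is eliminated.

\begin{lemma}[Reduction to the normal form]\label{lem:NF}
Let $h/\alpha$ and $\gamma h$ be at most a small universal constant. The sequence $(Q_k)$ has the law of $(q_k)$ with
\[
s^2=\bar c-\frac{b^2}{2a},\qquad \beta=\vartheta=\vartheta_0=1-\frac{b^2}{2as^2},\qquad \tau^2=\frac{b^2}{a\beta}.
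\]
For small $\gamma h$, the sequence $(Y_k)$ of Corollary~\ref{cor:nesterov} has the law of $(q_k)$ for parameters satisfying
\[
\tau^2=as^2,\qquad \beta s^2=hb,\qquad |\beta-1|+|\vartheta-1|+|\vartheta_0-1|^2\le C\gamma h .
\]
\end{lemma}

\begin{proof}
Let $g_k$ be the value of $\nabla U$ at the $k$th position. In all three chains the $k$th position increment equals
\begin{equation}\label{eq:volterra}
\Xi_k-k_0g_k-k_1\sum_{j<k}a^{k-j}g_j,
\end{equation}
where $(\Xi_k)$ is the centered Gaussian sequence of force-free increments. The pair $(k_0,k_1)$ is $(\beta(\tau^2+s^2),\beta\tau^2)$ for \eqref{eq:NF}, $(\bar c,b^2/a)$ for \eqref{eq:alg}, and $(hb(1+a),hba)$ for \eqref{eq:NS}. These agree under the stated relations, so it remains to match the laws of $(\Xi_k)$.

For \eqref{eq:alg}, each coordinate of $(\Xi_k)$ is stationary, with variance $2\bar c$ and covariance $b^2a^{j-1}$ at lag $j\ge1$. For \eqref{eq:NF} with $\vartheta=\vartheta_0=\beta$, these numbers are $\beta\tau^2+2s^2$ and $\beta\tau^2a^j$. They coincide.

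For \eqref{eq:NS} and \eqref{eq:NF}, the sequence $\Xi_0,\Xi_1-a\Xi_0,\Xi_2-a\Xi_1,\dots$ is one-dependent. Its covariances agree if
\[
-2as^2=\tfrac{2h}\gamma\theta_+\theta_-,\qquad
\tau^2\vartheta(1-a^2)+2s^2(1-a)^2=\tfrac{2h}\gamma(1-a)^2,\qquad
\tau^2\vartheta_0+2s^2=h^2+\tfrac{2h}\gamma\theta_+^2 .
\]
The first equation gives $1/\beta=s^2/(hb)=\frac{1+a}2-\frac{1-a}{4a}$. The other two then determine $\vartheta$ and $\vartheta_0$, with the stated bounds.
\end{proof}

All our upper bounds follow from the next statement. Set
\[
n_0=\frac{\sqrt\kappa}\tau,\qquad \varsigma=\frac\tau s,\qquad \delta=|\beta-1|+|\vartheta-1|,\qquad \ell=\mathcal R_0+\log\frac{e\kappa d}\tau .
\]

\begin{proposition}[Convergence of the normal form]\label{prop:NF}
There are universal constants $c_*,C_*>0$ with the following property. Suppose Assumptions~\ref{ass:smooth} and~\ref{ass:PI} hold, and
\begin{equation}\label{eq:hyp}
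\frac{s^2}{c_*}\le\tau\le s,\qquad \frac12\le(1-a)n_0\le2,\qquad
\delta+|\vartheta_0-1|\le\frac{c_*}{\sqrt d},\qquad
\tau+s^3\sqrt{n_0}\le(d+\ell)^{-C_*}.
\end{equation}
Then, for $C_*\ell n_0\le N\le4C_*\ell n_0$,
\[
\|\Law(q_N)-\mu\|_{\TV}\le C\ell\sqrt d\,(\tau+\delta)
+(d+\ell)^Cs^3\sqrt{n_0}\,\min\{1,\varsigma^{1/5}+\tau\sqrt{n_0}\}.
\]
\end{proposition}

We may assume that $U$ is smooth. Indeed, symmetric mollification preserves Assumption~\ref{ass:smooth} and approximates $U$ and $\nabla U$ uniformly. The spectral gap and $\mathcal R_0$ then converge, and total variation is weakly lower semicontinuous. No derivative of $U$ beyond the second enters any estimate.

Until the proof of Proposition~\ref{prop:NF}, we study \eqref{eq:NF} with $\vartheta=1$. We assume the first and last conditions in \eqref{eq:hyp}, which give $s\le\varsigma\le1$. We also assume that $0\preceq H\preceq2I_d$, that $\mu_V$ has spectral gap at least $c/\kappa$, and that $\lambda:=1-a\asymp1/n_0$.

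Let $\pi=\mu_V\otimes\cN(0,I_d)$. Unlabelled norms and inner products are those of $L^2(\pi)$. The three substeps act on functions by
\[
\sK u=u(q,p-\tau\nabla V),\quad
\sM u=\E\,u(q+\tau p-s^2\nabla V+\sqrt2s\xi,\,p),\quad
\sO u=\E\,u(q,\,ap+\sqrt{1-a^2}\,\zeta).
\]
The frictionless kernel is $\sT=\sK\sM$, and the full kernel is $\sP=\sT\sO$. Let $X\sim\pi$, and let $X'$ be the result of one $\sT$-step from $X$. Define
\[
\cE(g)=\E\big(g(X')-g(X)\big)^2 .
\]

\paragraph{Weights and localization.}
Put $\Lambda=C_\Lambda(d+\ell)$ for a large universal constant $C_\Lambda$. Put $\omega=|p|^2+|\nabla V(q)|^2+|\xi|^2$, where $\xi$ is the Gaussian variable present, if any. We write
\[
f=\cO(t)\quad\text{if}\quad|f|\le t\,(\Lambda+\omega)^Ce^{C\omega/\Lambda},
\]
and $f=\cO_p(t)$ if the $p$-derivatives of $f$ up to order six satisfy the same bound. The constant $C_*$ is chosen last, so $\Lambda^Cs$ and $\Lambda^Cs^3\sqrt{n_0}$ are as small as we wish.

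The class $\cO(1)$ is stable under products and under integration in $\xi$. By (F1), its members have $L^8$ norm at most $\Lambda^C$. They are bounded by $\Lambda^C$ on the \emph{good set} $\{\omega\le C'\Lambda\}$, whose complement has probability at most $2^{3d/2}e^{-C'\Lambda/8}$. We write $\mathfrak n$ for a \emph{negligible} quantity, meaning one that can be made smaller than any prescribed universal power of $e^{-\Lambda}$ by enlarging $C'$. Since $\kappa,n_0,1/\tau\le e^\Lambda$, multiplication by powers of these numbers preserves negligibility. We write $x\lL y$ for $x\le\Lambda^Cy+\mathfrak n$.

We often evaluate functions at a displaced point $\Theta_\xi(q,p)$. Every such map below is injective, has Jacobian in $[\frac12,2]$, and moves points by at most $C\sqrt\omega/\Lambda$. It therefore changes $\pi$ by a factor $\cO(1)$, and
\begin{equation}\label{eq:localize}
\E\int\cO(1)\,f\circ\Theta_\xi\,\dd\pi\lL\pi(f)\qquad\text{whenever }0\le f\le e^{C\Lambda}\cO(1).
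\end{equation}
If the displacement is at most $Cs\sqrt\omega$, the factor is at most $4$ on the good set.

\paragraph{The modified density.}
The density $\pi$ is not invariant under $\sT$. The following lemma supplies a replacement. Part (iii) is the essential one: it says that the momentum flux of the remaining defect points along $\nabla V$ or carries a factor $H$.

\begin{lemma}[Modified density]\label{lem:sigma}
There is an unnormalized density $\sigma\ge\pi/4$ whose defect $r=\sigma\sT-\sigma$ has the following properties.
\begin{enumerate}
\item[(i)] We have $\sigma/\pi=1+\cO_p(\tau)$ and $\nabla_p(\sigma/\pi)=\frac\tau2\nabla V+\cO_p(\tau s)$, with no exponential factor in the bounds. Moreover, $\Var_\pi(\sigma/\pi)\le Cd\tau^2$.
\item[(ii)] We have $r=\cO(s^4)\pi$.
\item[(iii)] There are a function $w=\cO_p(1)$ and a vector field $\mathbf w=\cO_p(1)$ such that
\[
r':=r+\tau s^3\,\nabla_p\cdot\big(\pi\,(w\nabla V+H\mathbf w)\big)
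\quad\text{satisfies}\quad
\Big|\int r'\phi\Big|\le\int\cO(\varsigma^{1/5}s^4)\,|\nabla_q\phi|\,\dd\pi
\]
for every bounded $\phi$ that is uniformly Lipschitz in $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

The form $\cE$ controls derivatives in $q$, and derivatives in $p$ only in the direction $\nabla V$. Convexity turns these into control of $H\nabla_p$, which is what Lemma~\ref{lem:sigma} requires.

\begin{proposition}[Dirichlet-form estimate]\label{prop:form}
If $g$ is measurable and $|g|\le e^{C\Lambda}$, then
\begin{equation}\label{eq:form}
\Big|\int rg^2\Big|\lL s^3\|g\|\Big(\varsigma^{1/5}\sqrt{\cE(g)}
+\min\big\{\sqrt{\cE(g)}+s^3\|g\|,\ \tau\|g\|\big\}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Replacing $g$ by $\max\{|g|,e^{-C\Lambda}\}$ does not increase $\cE:=\cE(g)$, and changes the other terms negligibly. So assume $e^{-C\Lambda}\le g\le e^{C\Lambda}$.

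\emph{Step 1: smoothing in $q$.}
Let $\bar g=\sM g$. Then $\|\bar g\|\lL\|g\|$, and
\[
\cE=\|\sK\bar g-g\|^2+\E\Var\big(g(X')\mid X\big).
\]
Gaussian integration by parts and $0\preceq I-s^2H\preceq I$ give
\begin{equation}\label{eq:reverse}
2s^2\,|\nabla_q\sM g|^2\le\sM(g^2)-(\sM g)^2 .
\end{equation}
Hence $s\|\nabla_q\bar g\|\lL\sqrt\cE$ by \eqref{eq:localize}. Write $X=(q,p)$ and $X'=(q',p^+)$. Then
\[
(g-\bar g)(X')=\big[g(X')-\E(g(X')\mid X)\big]+\big[\bar g(q,p^+)-\bar g(q',p^+)\big],
\qquad q'-q=\cO(s).
\]
Both brackets have mean square $\lL\cE$. By \eqref{eq:forward}, the law of $X'$ has density $(1+\cO(s))\pi$, which is at least $\pi/2$ on the good set. We conclude that
\begin{equation}\label{eq:step1}
\|g-\bar g\|+\|\sK\bar g-\bar g\|+s\|\nabla_q\bar g\|\lL\sqrt\cE .
\end{equation}
By Lemma~\ref{lem:sigma}(ii)--(iii) and $s\le\varsigma^{1/5}$,
\[
\Big|\int r(g^2-\bar g^2)\Big|+\Big|\int r'\bar g^2\Big|\lL\varsigma^{1/5}s^3\|g\|\sqrt\cE .
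\]
It remains to bound $\int(r-r')\bar g^2$.

\emph{Step 2: smoothing in $p$.}
For $0<t\le t_0:=\Lambda^{-2}$, let $S_tf=\E f(q,p+\sqrt t\,\xi)$ and $g_t=(S_t\bar g^2)^{1/2}$. Then $\|g_t\|\lL\|g\|$. Since $e^{-C\Lambda}\le\bar g\le e^{C\Lambda}$, splitting at $|\xi|^2=C'\Lambda$ gives
\[
\E\big[|\xi|^i\,\bar g^2(q,p+\sqrt t\,\xi)\big]\le\Lambda^Cg_t^2,\qquad i\le3 .
\]
We differentiate the Gaussian kernel in $p$ and the integrand in $q$. The Cauchy--Schwarz inequality then yields
\begin{equation}\label{eq:gt}
|\nabla_p^ig_t|\le\Lambda^Ct^{-i/2}g_t\quad(i\le3),\qquad
|\nabla_q\nabla_pg_t|\le\Lambda^Ct^{-1/2}\big(S_t|\nabla_q\bar g|^2\big)^{1/2}.
\end{equation}
The shift $\sK$ commutes with $S_t$, so Minkowski's inequality gives $|\sK g_t-\sK^{-1}g_t|^2\le S_t|\sK\bar g-\sK^{-1}\bar g|^2$. This central difference equals $-2\tau\nabla V\cdot\nabla_pg_t$ up to a third-order Taylor remainder. By \eqref{eq:step1} and \eqref{eq:gt},
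\begin{equation}\label{eq:directional}
\tau\|\nabla V\cdot\nabla_pg_t\|\lL t^{-3/2}\big(\sqrt\cE+\tau^3\|g\|\big).
\end{equation}
Here and below, the negligible terms carry the same factor $t^{-3/2}$.

\emph{Step 3: convexity.}
Apply \eqref{eq:bochner-vector} to $j=\nabla_pg_t(\cdot,p)$ and integrate in $p$. Since $0\preceq H\preceq2I$, we have $|Hj|^2\le2j\cdot Hj$. Hence
\[
\|H\nabla_pg_t\|\le C\|\nabla V\cdot\nabla_pg_t\|+C\sqrt d\,\|\nabla_q\nabla_pg_t\| .
\]
By \eqref{eq:step1}, \eqref{eq:gt} and $\tau\le s$, the quantity $\tau\|H\nabla_pg_t\|$ obeys the bound \eqref{eq:directional} as well. The first estimate in \eqref{eq:gt} also bounds both quantities directly by $\Lambda^Ct^{-1/2}\tau\|g\|$, up to negligible terms. Let $M$ be the minimum in \eqref{eq:form}. We have shown that
\begin{equation}\label{eq:step3}
\tau\|\nabla V\cdot\nabla_pg_t\|+\tau\|H\nabla_pg_t\|\lL t^{-3/2}M .
\end{equation}

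\emph{Step 4: removing the smoothing.}
Let
\[
I(t)=\int(r-r')\,S_t\bar g^2=2\tau s^3\int g_t\,(w\nabla V+H\mathbf w)\cdot\nabla_pg_t\,\dd\pi .
\]
Each $t$-derivative applies $\frac12\Delta_p$ to $\pi w$ and $\pi\mathbf w$. Thus $I'$ and $I''$ have the same form as $I$, with other coefficients of class $\cO(1)$. By \eqref{eq:step3}, $|I|+|I'|+|I''|\lL t^{-3/2}s^3\|g\|M$. Taylor's formula
\[
I(0)=I(t_0)-t_0I'(t_0)+\int_0^{t_0}tI''(t)\,\dd t
\]
gives $|I(0)|\lL s^3\|g\|M$, which completes the proof.
\end{proof}

We need a space--time version of this estimate. For a finitely supported sequence $\mathbf u=(u_k)_{k\in\mathbb Z}$, put $\|\mathbf u\|^2=\sum_k\|u_k\|^2$ and
\[
\cQ(\mathbf u)=\sum_k\E\big(u_k(X')-u_{k+1}(X)\big)^2+\frac{\|\mathbf u\|^2}{n_0}.
\]

\begin{corollary}[Space--time estimate]\label{cor:spacetime}
If $\sum_k(u_k^2+f_k^2)\le e^{C\Lambda}$ pointwise, then
\[
\Big|\sum_k\int r\,u_kf_k\Big|\le\eta_*\big(1+\cQ(\mathbf u)+\cQ(\mathbf f)\big),\qquad
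\eta_*:=\Lambda^Cs^3\sqrt{n_0}\,\min\{1,\varsigma^{1/5}+\tau\sqrt{n_0}\}.
\]
\end{corollary}

\begin{proof}
Let $g=(\sum_ku_k^2)^{1/2}$. The triangle inequality in $\ell^2(\mathbb Z)$ gives $\cE(g)\le\cQ(\mathbf u)$, and $\|g\|^2\le n_0\cQ(\mathbf u)$. Since $s^3\sqrt{n_0}\le1$ and $\mathfrak n\le\eta_*$, Proposition~\ref{prop:form} gives the case $\mathbf f=\mathbf u$. The general case follows by polarization.
\end{proof}

\subsection{Proofs of the main results}

\paragraph{The time-averaged hypocoercive bound.}
We now prove a contraction over a number of steps of order $n_0$. The test function in Step~2 is a discrete version of the time-augmented test of \cite{AAMN,CLW}, which \cite{LWWZ} adapted to the diffusion \eqref{eq:SDE}.

\begin{proposition}[Contraction over one block]\label{prop:block}
There is a universal constant $K$ such that the following holds with $n=\lceil Kn_0\rceil$. If $\pi(u)=0$, $\|u\|\le1$ and $|u|\le e^\Lambda$, then
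\[
\|\sP^nu\|\le\tfrac12,\qquad \max_{k\le n}\|\sP^ku\|\le C,\qquad
\max_{k\le n}|\pi(\sP^ku)|\le CK(\eta_*+\tau\sqrt d).
\]
\end{proposition}

\begin{proof}
Let $u_k=\sP^ku$ and $v_k=\sO u_k$, so that $u_{k+1}=\sT v_k$. All these functions are bounded by $e^\Lambda$. In this proof $C$ does not depend on $K$ or $c_*$. We write $o(1)$ for quantities bounded by $C_K(\eta_*+\Lambda^C\sqrt\tau)$, which are small once $C_*$ is large.

\emph{Step 1: energy and mean.}
Define the dissipations
\[
D_k=\E\big(v_k(X')-u_{k+1}(X)\big)^2,\qquad D_k'=\|u_k\|^2-\|v_k\|^2 .
\]
The operator $\sO$ is self-adjoint with eigenvalues $a^j$, $j\ge0$. Hence $D_k'\ge\|u_k-v_k\|^2$ and $D_k'\ge\lambda\|u_k-\Pi u_k\|^2$. Integrating the Ornstein--Uhlenbeck generator and using Lemma~\ref{lem:sigma}(i), we get
\begin{equation}\label{eq:rO}
r_{\sO}:=\sigma\sO-\sigma=\pi\,(\sO-1)(\sigma/\pi)=-\lambda\big[\tfrac\tau2\,p\cdot\nabla V+\cO(\tau s)\big]\pi .
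\end{equation}
Integrate the conditional variances of the two substeps against $\sigma\ge\pi/4$. This gives
\begin{equation}\label{eq:energy}
\int\sigma u_{k+1}^2+\tfrac14(D_k+D_k')\le\int\sigma u_k^2+\int rv_k^2+\int r_{\sO}u_k^2 .
\end{equation}
Let $\mathcal S=\max_{k\le n}\|u_k\|^2+\sum_{k<n}(D_k+D_k')$. For $0\le i<j\le n$, the sequence $(v_k\mathbf 1_{i\le k<j})$ has $\cQ\le CK\mathcal S$. Indeed, an interior term of $\cQ$ is at most $2D_k+2D_{k+1}'$, and the two end terms are at most $C\mathcal S$.

Sum \eqref{eq:energy} over $i\le k<j$. Corollary~\ref{cor:spacetime}, equation \eqref{eq:rO} and $\sigma/\pi=1+\cO(\tau)$ give
\[
\|u_j\|^2+\tfrac14\sum_{i\le k<j}(D_k+D_k')\le\|u_i\|^2+o(1)(1+\mathcal S).
\]
It follows that
\begin{equation}\label{eq:apriori}
\mathcal S\le C,\qquad \sum_{k<n}\|u_k-\Pi u_k\|^2\le\frac{Cn}K,\qquad \|u_n\|^2\le\min_{k\le n}\|u_k\|^2+o(1).
\end{equation}

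For the mean, we have $\int\sigma(u_j-u_0)=\sum_{k<j}(\int rv_k+\int r_{\sO}u_k)$. Corollary~\ref{cor:spacetime} with $f_k=\mathbf 1_{0\le k<j}$ bounds the first sum by $CK\eta_*$. Since $\|p\cdot\nabla V\|^2\le2d$, equation \eqref{eq:rO} bounds the second by $CK\tau\sqrt d$. Finally, $|\int\sigma u_k-\pi(u_k)\int\sigma|\le C\tau\sqrt d$ by Lemma~\ref{lem:sigma}(i). This proves the last two assertions.

\emph{Step 2: the test function.}
For $0\le k<n$, let $f_k=\Pi u_{k+1}-\pi(u_{k+1})$. Differentiating $\Pi\sK\sM v_k$ gives
\[
\nabla f_k=\Pi\sK\nabla_q\sM v_k-\tau H\,\Pi(p\,u_{k+1}).
\]
By \eqref{eq:reverse} and \eqref{eq:apriori}, $\|\mathbf f\|\le C\sqrt n$ and $\|\nabla\mathbf f\|\le C(s^{-1}+\sqrt n)$.

Let $\chi_k=\max\{0,\min\{k,n-1-k\}\}/n$, and write $\dot\psi_k=(\psi_k-\psi_{k-1})/\tau$. Solve
\[
-\frac{\dot\psi_{k+1}-\dot\psi_k}\tau+A_q\psi_k=\chi_kf_k,\qquad k\in\mathbb Z,
\]
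among square-summable sequences of centered functions in $L^2(\mu_V)$. Define
\[
\Phi_k=\dot\psi_k-p\cdot\nabla\psi_k,\qquad
\cT_k=p\cdot\nabla_q\Phi_k+\nabla V\cdot\nabla\psi_k-\dot\Phi_{k+1}.
\]
Then
\[
\Pi\cT_k=\chi_kf_k,\qquad
\cT_k-\Pi\cT_k=p\cdot\nabla(\dot\psi_k+\dot\psi_{k+1})-(pp^\top-I):\nabla^2\psi_k .
\]
The two operators in the equation for $\psi$ are nonnegative and commute, and $A_q\ge c/\kappa$ on centered functions. Their joint spectral calculus gives, in the norm of sequences,
\[
\|\dot\psi\|+\|\nabla\psi\|\le C\sqrt\kappa\|\mathbf f\|,\quad
\|\ddot\psi\|+\|\nabla\dot\psi\|+\|A_q\psi\|\le C\|\mathbf f\|,\quad
\|A_q\dot\psi\|+\|\nabla A_q\psi\|\le C\|\nabla\mathbf f\| .
\]
We also have $A_q\nabla\psi=\nabla A_q\psi-H\nabla\psi$ componentwise. Together with \eqref{eq:bochner}, this yields
\begin{equation}\label{eq:Phi}
\begin{gathered}
\|\Phi\|\le C\sqrt{\kappa n},\qquad \|\nabla_q\Phi\|+\|\dot\Phi\|+\|\cT\|\le C\sqrt n,\qquad \|\nabla V\cdot\nabla\psi\|\le C\sqrt{dn},\\
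\|A_q\Phi\|+\|\nabla_q^2\Phi\|\le C(s^{-1}+\sqrt n).
\end{gathered}
\end{equation}

Set $F_k=\chi_k\Phi_k/(n\tau)$ and $\Delta_k=F_k(X')-F_{k+1}(X)$. Since $n\tau\ge K\sqrt\kappa$, we have $\|\mathbf F\|\le C\sqrt n/K$. By the definition of $r$,
\[
\E\big[\tfrac\sigma\pi(X)\,\Delta_k\,v_k(X')\big]=\int(\sigma+r)F_kv_k-\int\sigma F_{k+1}u_{k+1}.
\]
Summing over $0\le k<n$ and using $F_0=F_n=0$, we obtain
\begin{equation}\label{eq:duality}
\begin{split}
\sum_k\int\sigma\,(\sT F_k-F_{k+1})\,u_{k+1}
={}&\sum_k\int\sigma F_k(v_k-u_k)+\sum_k\int rF_kv_k\\
&-\sum_k\E\big[\tfrac\sigma\pi(X)\,\Delta_k\,(v_k(X')-u_{k+1}(X))\big].
\end{split}
\end{equation}
In what follows, $\Phi$ or one of its derivatives is always paired with a bounded function. By \eqref{eq:Phi} and H\"older's inequality, the complement of the good set then contributes negligibly. We denote by $\|\cdot\|_{\rm g}$ the $L^2$ norm restricted to the good set.

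\emph{Step 3: the right-hand side of \eqref{eq:duality}.}
The first sum equals $\sum_k\langle(\sO-1)(F_k\sigma/\pi),u_k\rangle$. Write $F_k=F_k^0(q)+p\cdot F_k^1(q)$. By Lemma~\ref{lem:sigma}(i),
\[
(\sO-1)(F_k\sigma/\pi)=-\lambda\,p\cdot F_k^1+\lambda\,\cO(\tau)\,(|F_k^0|+|F_k^1|).
\]
The leading term is orthogonal to $\Pi u_k$. By \eqref{eq:apriori}, the first sum is therefore at most $CK^{-1/2}+o(1)$ in absolute value.

For the third sum, use
\[
\Phi_k(X')-\Phi_k(X)=\tau\nabla V\cdot\nabla\psi_k+\big(\sqrt2s\xi+\cO(\tau)\big)\cdot\int_0^1\nabla_q\Phi_k(q+t(q'-q),p^+)\,\dd t .
\]
For fixed $\xi$ and $t$, changing variables costs a factor at most $4$ on the good set. After that change, $\E|\xi\cdot\nabla_q\Phi_k|^2=|\nabla_q\Phi_k|^2$. Since $s^2\le\tau$, \eqref{eq:Phi} gives
\begin{equation}\label{eq:Delta}
\|\Delta\|_{\rm g}\le\frac{Cs}{\tau\sqrt n}+\frac{\Lambda^C}{\sqrt n}\le CK^{-1/2}+o(1).
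\end{equation}
As $\sum_kD_k\le C$, the third sum is at most $CK^{-1/2}+o(1)$ in absolute value.

In the second sum, truncate $F_k$ at $\pm e^{C\Lambda}$ with $C$ large. By the inequalities of Chebyshev and H\"older, this changes the sum negligibly. Truncation is a contraction, so \eqref{eq:Delta} shows that the truncated sequence has $\cQ\le C$. By Corollary~\ref{cor:spacetime}, the second sum is $o(1)$.

\emph{Step 4: the left-hand side of \eqref{eq:duality}.}
Let $q_t=q+t(\tau p^+-s^2\nabla V(q))+\sqrt{2t}\,s\xi$. The heat equation gives the following identity, first for smooth functions and then by density:
\[
\sT\Phi_k-\Phi_k=\tau\nabla V\cdot\nabla\psi_k
+\int_0^1\E\big[(\tau p^+-s^2\nabla V(q))\cdot\nabla_q\Phi_k(q_t,p^+)+s^2\Delta_q\Phi_k(q_t,p^+)\big]\dd t .
\]
We have $q_t-q=\cO(s)$ and $p^+-p=\cO(\tau)$, and $\Phi_k$ is affine in $p$. Hence
\[
\sT\Phi_k-\Phi_{k+1}=\tau\cT_k+\int_0^1\E\big[-s^2(A_q\Phi_k)(q_t,p^+)+R_{k,t}\big]\dd t,
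\]
where $\|R_{\cdot,t}\|_{\rm g}\le\Lambda^C\tau s\,(\|\nabla_q\Phi\|+\|\nabla_q^2\Phi\|)$. The integral therefore contributes to \eqref{eq:duality} at most
\[
\frac{(Cs^2+\Lambda^C\tau s)(s^{-1}+\sqrt n)}{\tau\sqrt n}+\mathfrak n\le C(c_*+K^{-1/2})+o(1).
\]
The differences $\chi_k-\chi_{k+1}$ contribute at most $C/K$, and replacing $\sigma$ by $\pi$ costs $o(1)$. What remains is $n^{-1}\sum_k\chi_k\langle\cT_k,u_{k+1}\rangle$. Now
\[
\langle\cT_k,u_{k+1}\rangle=\chi_k\|f_k\|^2+\langle\cT_k,u_{k+1}-\Pi u_{k+1}\rangle,
\]
and the last term contributes at most $CK^{-1/2}$ by \eqref{eq:apriori} and \eqref{eq:Phi}.

Combining Steps 3 and 4 bounds $n^{-1}\sum_k\chi_k^2\|f_k\|^2$ by $C(c_*+K^{-1/2})+o(1)$. Moreover,
\[
\|u_{k+1}\|^2=\pi(u_{k+1})^2+\|f_k\|^2+\|u_{k+1}-\Pi u_{k+1}\|^2
\qquad\text{and}\qquad\sum_k\chi_k^2\ge cn .
\]
So $\min_{k\le n}\|u_k\|^2\le C(c_*+K^{-1/2})+o(1)$. By \eqref{eq:apriori}, the same bound holds for $\|u_n\|^2$. Choose $K$ large, $c_*$ small, and then $C_*$ large.
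\end{proof}

\paragraph{Iteration and the temperature correction.}

\begin{proof}[Proof of Proposition~\ref{prop:NF}]
Let $\mathcal Z(t)=\int e^{-tU}$. By (F3), $(\log\mathcal Z)''\le d/t^2$. Therefore
\[
1+\chi^2(\mu\Vert\mu_V)=\frac{\mathcal Z(2-\beta)\mathcal Z(\beta)}{\mathcal Z(1)^2}\le e^{Cd\delta^2},
\qquad \|\mu-\mu_V\|_{\TV}\le C\delta\sqrt d\le\tfrac12 .
\]
By (F4), $\mu_V$ has spectral gap at least $c/\kappa$. In the same way, $\chi^2(\cN(0,\vartheta_0I)\Vert\cN(0,I))\le C$. Two applications of the Cauchy--Schwarz inequality show that the initial law $\rho_0$ satisfies
\begin{equation}\label{eq:warm}
\rho_0(|f|)\le Ce^{\mathcal R_0/2}\|f\|^{1/2}\qquad\text{whenever }|f|\le1 .
\end{equation}

Define $\hat a>0$ by $1-\hat a^2=\vartheta(1-a^2)$. Let $\sP$ be the kernel of \eqref{eq:NF} with $(a,\vartheta)$ replaced by $(\hat a,1)$. We call this the reference chain. It satisfies the hypotheses of Section~\ref{sec:framework}.

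Let $0\le u\le1$ and $y_j=\max\{2^{-j},e^{-\Lambda}\}$. Apply Proposition~\ref{prop:block} inductively to $(\sP^{jn}u-\pi(\sP^{jn}u))/y_j$. Since $\sum_{j\le N/n}y_j\le C$, we get for all $k\le N$
\[
\|\sP^ku-\pi(\sP^ku)\|\le Cy_{\lfloor k/n\rfloor},\qquad
|\pi(\sP^ku)-\pi(u)|\le C(\eta_*+\tau\sqrt d).
\]
With \eqref{eq:warm} and $N\ge C_*\ell n_0$, this gives
\begin{equation}\label{eq:reference}
\|\rho_0\sP^N-\pi\|_{\TV}\le C(\eta_*+\tau\sqrt d).
\end{equation}
Next let $u$ be the indicator of $\{|p-\tau\nabla V|^2>C\Lambda\}$, with $C$ so large that $\|u\|\le e^{-\Lambda}$. The same induction with $y_j\equiv e^{-\Lambda}$ gives $\|\sP^ku\|\le C\ell e^{-\Lambda}$. By \eqref{eq:warm} and a union bound, the reference chain satisfies $\max_{k\le N}|p_k^+|^2\le C\Lambda$ with probability at least $1-C\tau$.

Consider a third chain with the same noise, which multiplies $p_k^+$ by $a$ if $|p_k^+|^2\le C\Lambda$ and by $\hat a$ otherwise. Since $|a-\hat a|\le C\delta/n_0$, the relative entropy between its path law and that of the reference chain is at most
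\[
N\,\frac{C\Lambda(a-\hat a)^2}{1-\hat a^2}\le C\ell\Lambda\delta^2\le C\ell^2d\,\delta^2 .
\]
The third chain agrees with \eqref{eq:NF} until $|p_k^+|^2$ first exceeds $C\Lambda$. By Pinsker's inequality, the path laws of \eqref{eq:NF} and of the reference chain are thus within $C(\ell\sqrt d\,\delta+\tau)$ in total variation. Adding \eqref{eq:reference} and $\|\mu-\mu_V\|_{\TV}$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For small $\alpha_0$, the parameters in Lemma~\ref{lem:NF} satisfy
\[
s^2\asymp\alpha h,\qquad|\tau/h-1|+\delta+|\vartheta_0-1|\le Ch/\alpha .
\]
Hence $s^3\sqrt{n_0}\asymp\alpha^{3/2}\kappa^{1/4}h$, $\varsigma^2\asymp h/\alpha$ and $\tau\sqrt{n_0}\asymp\kappa^{1/4}\sqrt h$. The conditions \eqref{eq:hyp} hold if $\alpha_0$ is small and $C_1$ is large. Apply Proposition~\ref{prop:NF} with $C_0=2C_*$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:complexity} and~\ref{cor:nesterov}]
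Take $c_2=C_2^{-2}$. In every case $\ell_h\le CC_2\ell_\varepsilon$. Thus the first term of \eqref{eq:main} is at most $C\varepsilon/C_2$, and $N\le C'\ell_\varepsilon^2\sqrt{\kappa d}/(\alpha\varepsilon)$ with $C'$ depending only on $C_2$.

In case (i), $\alpha^{3/2}\kappa^{1/4}h\le\alpha^{5/2}\kappa^{1/4}\varepsilon\le(d+\ell_\varepsilon)^{-C_2}\varepsilon$. In case (ii), $h\le h/\alpha\le\varepsilon$ and
\[
\kappa^{1/4}\big((h/\alpha)^{1/10}+\kappa^{1/4}\sqrt h\big)\le2(d+\ell_\varepsilon)^{-C_2/10}.
\]
For large $C_2$, the hypotheses of Theorem~\ref{thm:main} hold in both cases, and each term of \eqref{eq:main} is at most $\varepsilon/2$.

For the Nesterov sampler, Lemma~\ref{lem:NF} gives $\tau\le s\le2h$ and $|\tau/h-1|+\delta+|\vartheta_0-1|^2\le Ch$. Proposition~\ref{prop:NF} then bounds the error by $C\ell_h\sqrt d\,h+(d+\ell_h)^C\kappa^{1/4}h^{5/2}$. This is at most $\varepsilon$ for the stated $h$.
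\end{proof}

\section{Optimal Choice of \texorpdfstring{$\alpha$}{alpha}}\label{sec:lower}

Both cases of Corollary~\ref{cor:complexity} have the form $N=\widetilde O(\sqrt{\kappa d}/(\alpha\varepsilon))$. Two Gaussian targets show that this dependence cannot be improved by any friction or step size. A related Gaussian obstruction for $\alpha=0$ appears in \cite[Appendix~A]{BR1}.

\begin{proposition}[Lower bound for every tuning]\label{prop:lower}
Let $\kappa\ge C$ and $\varepsilon\le c$. Start \eqref{eq:alg} from $\cN(0,I_{2d})$. Suppose that one choice of $(\alpha,\gamma,h,N)$ gives $\|\Law(Q_N)-\mu\|_{\TV}\le\varepsilon$ for both $\mu=\cN(0,I_d)$ and $\mu=\cN(0,\operatorname{diag}(\kappa,1,\dots,1))$. Then
\[
N\ge c\,\frac{\sqrt d}\varepsilon\,\min\Big\{\kappa,\ \frac{\sqrt\kappa}{\min\{\alpha,1\}}\Big\}.
\]
In particular, $N\ge c\sqrt{\kappa d}/\varepsilon$ for every $\alpha$, and $N\ge c\kappa\sqrt d/\varepsilon$ for KLMC. For both targets, $\mathcal R_0\le\frac12\log\kappa$.
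\end{proposition}

\begin{proof}
Let $\lambda=1-a$ and $R_j=\bar c+b^2\sum_{i=0}^{j-2}a^i$. Summing \eqref{eq:volterra} gives
\[
Q_n=Q_0+\sum_{k<n}\Xi_k-\sum_{j<n}R_{n-j}\nabla U(Q_j).
\]
Each coordinate of $\sum_{k<n}\Xi_k$ has variance $2S_n$, where, using $b^2\le2\bar c$,
\[
S_n:=\sum_{j=1}^nR_j\asymp\bar cn+b^2n\min\{n,1/\lambda\}.
\]

\emph{The slow coordinate.}
Suppose $S_N\le\kappa/100$. For the second target, the first coordinate of $Q_n$ then has $L^2$ norm at most $\sqrt{1+2S_N}/0.99\le\sqrt\kappa/5$ for all $n\le N$. This contradicts the accuracy assumption. Hence $S_N>\kappa/100$.

\emph{The standard Gaussian.}
For the first target, each coordinate evolves with the matrix
$M=\big(\begin{smallmatrix}1-\bar c&b\\-b&a\end{smallmatrix}\big)$. A direct calculation shows that its covariance matrix satisfies
\[
\Sigma_{k+1}-I=M(\Sigma_k-I)M^\top+\mathbf m\mathbf m^\top,\qquad \mathbf m=(\bar c,b)^\top=(I-M)e_1 .
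\]
Let $x_j=e_1^\top M^je_1$. Each coordinate of $Q_N$ then has variance $1+\sum_{j<N}(x_j-x_{j+1})^2$. The distance between $\cN(0,I_d)$ and $\cN(0,(1+t)I_d)$ is at least $c\min\{1,t\sqrt d\}$, so
\begin{equation}\label{eq:increments}
\sum_{j<N}(x_j-x_{j+1})^2\le\varepsilon':=C\varepsilon/\sqrt d .
\end{equation}
For $n\le\min\{N,1/(4\varepsilon')\}$, this gives $|x_n-1|\le1/2$. Since $1-x_n=\sum_{j<n}R_{n-j}x_j$, we get $S_n\le1$ for these $n$. As $S_N>1$, we may take $n=\lfloor1/(4\varepsilon')\rfloor$, and we obtain
\begin{equation}\label{eq:first}
\bar c\le C\varepsilon',\qquad b^2\le C\varepsilon'(\varepsilon'+\lambda).
\end{equation}
We claim that in fact
\begin{equation}\label{eq:second}
b^2\le C\varepsilon'(\bar c+\lambda+1/N).
\end{equation}
We may suppose that $b^2$ exceeds a large multiple of $\varepsilon'(\bar c+\lambda)$. Then \eqref{eq:first} gives $b\le C\varepsilon'$ and $\bar c+\lambda\le b/100$. The matrix $M$ has complex eigenvalues $z,\bar z$ with $|1-z|\asymp b$, $\arg z\in[b/2,2b]$ and $|z|\ge1-(\bar c+\lambda)/2$. Moreover, $x_j=\operatorname{Re}(z_0z^j)$ with $|z_0|\ge1$.

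Since $S_N>\kappa/100$, we have $Nb\ge100$. The range $j<\min\{N,1/(\bar c+\lambda)\}$ therefore covers several periods, and $|z|^j\ge1/2$ on it. So the sum in \eqref{eq:increments} is at least $cb^2\min\{N,1/(\bar c+\lambda)\}$. This proves \eqref{eq:second}.

If $\gamma h\le1$, then $\bar c\le C(\alpha b+b^2)$. Otherwise $\lambda\ge1/2$. In both cases, \eqref{eq:first} and \eqref{eq:second} give
$b^2\le C\varepsilon'^2\min\{\alpha,1\}^2+C\varepsilon'(\lambda+1/N)$. Hence
\[
\kappa\le100S_N\le C\varepsilon'N+C\big(\varepsilon'\min\{\alpha,1\}N\big)^2,
\]
which is the assertion.
\end{proof}

\begin{remark}[Comparison with the tuning in \cite{LWWZ}]
The minimizer of the bound in \cite[Proposition~4.9]{LWWZ} tends to zero with $\varepsilon$. By Proposition~\ref{prop:lower}, any such tuning eventually costs $\Omega(\kappa\sqrt d/\varepsilon)$. Corollary~\ref{cor:complexity}(ii) instead selects $\alpha\asymp L^{-1/2}$ in the original units. This agrees with the regression experiment in \cite[Section~5.2]{LWWZ}, where $L^{-1/2}\approx0.016$ and the best grid values of $\alpha$ are $0.01$ and $0.03$.
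\end{remark}

\section{Conclusion}\label{sec:conclusion}

Position diffusion changes the order of the complexity of kinetic Langevin Monte Carlo. For log-concave targets with a Lipschitz gradient, it lowers the exponent of $\kappa$ from $1$ to at most $3/5$ at every accuracy. At high accuracy it gives the order $\sqrt{\kappa d}/\varepsilon$, which is optimal for HFHRMC up to logarithms. Our optimality claim over all tunings concerns the high-accuracy regime only. We have not determined the best power of $d$ in Corollary~\ref{cor:complexity}(i) or the best accuracy threshold in (ii), and the proof does not cover nonconvex potentials.

\appendix

\section{Construction of the Modified Density}\label{app}

This appendix proves Lemma~\ref{lem:sigma}. Modified energies and densities are classical in backward error analysis \cite{HLW,DF,LM}. Their usual expansions involve high derivatives of $V$. We avoid these by summing the relevant part of the series into a convolution operator. The idea is related to the symplectic correctors of \cite{WHT}; here the position noise removes their small denominators.

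\paragraph{Multipliers.}
Let $\mathscr F$ be the space of functions
\[
F(x)=\frac{R_0(e^x)+xe^xR_1(e^x)}{(1-e^x)^l},
\]
where $R_0,R_1$ are real polynomials, $l\ge1$ is an integer, and the singularity at $0$ is removable. This space is closed under differentiation and under multiplication by $e^x$. If $F\in\mathscr F$ and $F(0)=0$, then $F/(e^x-1)\in\mathscr F$.

\begin{lemma}[Convolution kernels]\label{lem:kernel}
For each $F\in\mathscr F$ there is a signed measure $\nu_F$ on $\R^d$, depending on $(\varsigma,p)$ but not on $s$, such that
\[
\int e^{-\mathrm ik\cdot y}\nu_F(\dd y)=F(-\mathrm i\varsigma p\cdot k-|k|^2),\qquad
\int(1+|y|)^j\,|\nabla_p^i\nu_F|(\dd y)\le(\Lambda+|p|)^{C(F,i,j)} .
\]
\end{lemma}

\begin{proof}
Write $x=-\mathrm i\varsigma p\cdot k-|k|^2$. The density $n_t$ of $\cN(t\varsigma p,2tI)$ has Fourier transform $e^{tx}$. It satisfies $\partial_tn_t=(\Delta-\varsigma p\cdot\nabla)n_t$ and $\nabla_pn_t=-t\varsigma\nabla n_t$. Each derivative in $y$ gains a factor $t^{-1/2}$, so for $t\ge1$,
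\begin{equation}\label{eq:decay}
\int(1+|y|)^j\,|\nabla_p^i\partial_t^Jn_t|\,\dd y\le(\Lambda+|p|)^Ct^{i+j-J/2}.
\end{equation}
In particular, the lemma holds for polynomials in $e^x$.

Fix $J>2(i+j+l)$. Subtract from $F$ the constant $R_0(0)$, and then a combination of $e^x,\dots,e^{Jx}$, so that the result vanishes to order $J$ at $0$. Its numerator is a combination of the values and first $t$-derivatives of $e^{tx}$ at integers $t$ in some interval $[1,T]$. This linear functional annihilates polynomials in $t$ of degree less than $J$. By Taylor's formula, the numerator equals $\int_1^T\varphi(t)x^Je^{tx}\,\dd t$ for a bounded function $\varphi$.

Expanding $(1-e^x)^{-l}$ for $k\ne0$ now identifies the kernel as
\[
\sum_{n\ge0}\binom{n+l-1}n\int_1^T\varphi(t)\,\partial_t^Jn_{t+n}\,\dd t .
\]
By \eqref{eq:decay}, this series converges in the required norm.
\end{proof}

Let $\sX=-\tau p\cdot\nabla_q+s^2\Delta_q$, and define $F(\sX)f=\int f(q-sy)\,\nu_F(\dd y)$. Products of symbols correspond to compositions, and $e^{\sX}f=\E f(q-\tau p-\sqrt2s\xi)$. Put $\Gamma=|\nabla V|^2$. Then
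\begin{gather}
\nabla_pF(\sX)f=-\tau F'(\sX)\nabla f,\qquad F(\sX)\nabla V=F(0)\nabla V+\cO_p(s),\label{eq:calc}\\
2\nabla V\cdot F(\sX)\nabla V=(F(\sX)+F(0))\Gamma+\cO(s^2).\label{eq:square}
\end{gather}
The last identity follows from $2g\cdot g'=|g|^2+|g'|^2-|g-g'|^2$.

\paragraph{Definition of $\sigma$.}
The following functions belong to $\mathscr F$:
\[
B=\frac{xe^x}{e^x-1}=1+\frac x2+\frac{x^2}{12}+\cdots,\qquad
G_1=\frac{e^x(B'-\frac12)}{2(e^x-1)},\qquad G_2=\frac{B-e^x}{2(e^x-1)} .
\]
Note that $G_2(0)=-1/4$. Let $\mathrm e_4(x)=\sum_{j\le4}x^j/j!$, which is at least $1/4$ on $\R$. Set
\[
\widetilde V=B(\sX)V,\qquad \Psi_2=(\tau^2G_1+s^2G_2)(\sX)\Gamma,\qquad
\Psi=\widetilde V-V+\Psi_2,\qquad \sigma=\pi\,\mathrm e_4(-\Psi).
\]
The measure $\nu_B$ has mass $1$ and mean $\varsigma p/2$. Taylor's formula therefore gives
\begin{equation}\label{eq:Psi}
\Psi=-\tfrac\tau2p\cdot\nabla V+s^2w_s+\big(\tau^2G_1(0)-\tfrac{s^2}4\big)\Gamma+\cO_p(s^3),
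\end{equation}
where
\[
w_s=\int\!\!\int_0^1(1-t)\,y\cdot H(q-tsy)\,y\,\dd t\,\nu_B(\dd y)=\cO_p(1).
\]

\paragraph{Proof of (i).}
The first two estimates follow from \eqref{eq:calc}, \eqref{eq:Psi} and $s^2\le\tau$. Up to an error $\cO(\tau s)$,
\[
\sigma/\pi-1=\tfrac\tau2p\cdot\nabla V+\tfrac{s^2}4\Gamma-(B(s^2\Delta)-1)V .
\]
We bound the variance of each term. First, $\mu_V(\Gamma)=\mu_V(\Delta V)\le2d$. By \eqref{eq:bochner}, for every $\psi\in D(A_q)$,
\[
\langle\Gamma,A_q\psi\rangle=2\mu_V(\nabla V\cdot H\nabla\psi)\le C\sqrt d\,\|A_q\psi\| .
\]
Thus $\Var(\Gamma)\le Cd$. Identity \eqref{eq:bochner} also gives $\|\Gamma-\Delta V\|^2=\|A_qV\|^2\le Cd$. Hence $f=\Delta V-\mu_V(\Delta V)$ satisfies $\|f\|^2\le Cd$ and $|f|\le2d$.

The symbol
\[
\frac{B-1}x=\frac{B-1}{e^x-1}\int_0^1e^{tx}\,\dd t
\]
is bounded on $x\le0$. By Lemma~\ref{lem:kernel}, its kernel $\nu$ at $p=0$ has first absolute moment at most $\Lambda^C$. Up to a constant, $(B(s^2\Delta)-1)V$ equals $s^2\int f(q-sy)\nu(\dd y)$. Since $\mu_V((\partial_eV)^2)\le2$ for unit vectors $e$, we have $\|\sqrt{\mu_V}-\sqrt{\mu_V}(\cdot-sy)\|_{L^2(\dd q)}\le s|y|$. Moving $\sqrt{\mu_V}$ inside the convolution and using Plancherel's theorem gives
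\[
\Big\|\int f(\cdot-sy)\,\nu(\dd y)\Big\|\le C\|f\|+\Lambda^Cs\le C\sqrt d .
\]
Since $s^2\le\tau$, this proves $\Var_\pi(\sigma/\pi)\le Cd\tau^2$.

\paragraph{Proof of (ii).}
Fix the final point $(x,p)$ of a $\sT$-step. Parametrize the initial position by $q=x-\tau p-\sqrt2s\xi$, and put $g=\nabla V(q)$. The initial momentum is $p+\tau g$, and the noise is $\xi+sg/\sqrt2$. Hence, for a function $f$,
\begin{equation}\label{eq:forward}
\frac{(f\pi)\sT}\pi(x,p)=\E\big[e^{-W_0}f(q,p+\tau g)\big],
\end{equation}
where
\[
W_0=V(q)-V(x)+\big(\tau p+\tfrac s{\sqrt2}\xi\big)\cdot g+\big(\tfrac{\tau^2}2+\tfrac{s^2}4\big)|g|^2,\qquad|W_0|\le Cs\omega .
\]
Let $W=W_0+\Psi(q,p+\tau g)-\Psi(x,p)$. Both $W_0$ and $\Psi$ are $\cO(s)$, so $\sigma\sT=\sigma\,\E\,\mathrm e_4(-W)+\cO(s^5)\pi$. By \eqref{eq:calc}, $\nabla_p^2\widetilde V=\cO(\tau^2)$ and $\nabla_p\Psi_2=\cO(s^3)$. Therefore $W=W_1+W_2+W_3+\cO(s^4)$, where
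\begin{align*}
W_1&=\widetilde V(q,p)-\widetilde V(x,p)+\big(\tau p+\tfrac s{\sqrt2}\xi\big)\cdot g,\\
W_2&=\big(\tfrac{\tau^2}2+\tfrac{s^2}4\big)|g|^2-\tau^2g\cdot(B'(\sX)\nabla V)(q,p),\\
W_3&=\Psi_2(q,p)-\Psi_2(x,p)=\cO(s^3).
\end{align*}

We compute the first three moments of $W$. Gaussian integration by parts and the definition of $B$ give the exact identity
\[
\E W_1=(e^{\sX}-1)B(\sX)V-\sX e^{\sX}V=0 .
\]
Also $\E W_3=(e^{\sX}-1)\Psi_2$, and \eqref{eq:square} gives
\[
\E W_2=e^{\sX}\big[\tfrac{s^2}4-\tfrac{\tau^2}2(B'(\sX)-\tfrac12)\big]\Gamma+\cO(s^4).
\]
Let $\mathfrak l=-\frac s{\sqrt2}\xi\cdot\nabla V(x)$. Then $W=\mathfrak l+\cO(s^2)$, so $\E W^3=\cO(s^4)$ and $W^2=2\mathfrak lW-\mathfrak l^2+\cO(s^4)$. Up to $\cO(s^3)$, the term $W_2$ does not depend on $\xi$. Hence $\E\,\mathfrak lW=\E\,\mathfrak lW_1+\cO(s^4)$. Next,
\[
\nabla_\xi W_1=-\sqrt2s\big(\nabla_xW_1+\nabla\widetilde V(x,p)\big)+\tfrac s{\sqrt2}g,\qquad \E\nabla_xW_1=\nabla_x\E W_1=0 .
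\]
Another integration by parts gives $\E\,\mathfrak lW_1=s^2\nabla V\cdot(B(\sX)-\frac12e^{\sX})\nabla V$. Using \eqref{eq:square} and $\E\,\mathfrak l^2=s^2\Gamma/2$, we find
\[
\tfrac12\E W^2=\tfrac{s^2}2\big(B(\sX)-\tfrac12e^{\sX}\big)\Gamma+\cO(s^4).
\]
Altogether,
\[
\E\,\mathrm e_4(-W)-1=\Big[\tfrac{\tau^2}2e^{\sX}\big(B'(\sX)-\tfrac12\big)+\tfrac{s^2}2\big(B(\sX)-e^{\sX}\big)\Big]\Gamma-(e^{\sX}-1)\Psi_2+\cO(s^4).
\]
The first two terms cancel by the choice of $G_1$ and $G_2$. This proves (ii).

\paragraph{Proof of (iii).}
Let $\phi$ be smooth and bounded, with bounded derivatives, and put $\sigma_t=\sigma(q,p+t\tau\nabla V)$. Since $\sT=\sK\sM$,
\begin{equation}\label{eq:weak}
\int r\phi=-\tau\int_0^1\!\!\int\sigma_t\,\nabla V\cdot\nabla_p\phi\;\dd t+\int\sigma_1(\sM\phi-\phi).
\end{equation}
We expand in $s$, with $\varsigma$ fixed and $\tau=\varsigma s$. By \eqref{eq:Psi},
\[
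\sigma_t/\pi=1+sa_1+s^2(a_2-w_s)+\cO_p(s^3),
\]
where $a_1,a_2$ are polynomials in $(t,\varsigma,p,\nabla V)$. At $\varsigma=0$ they are $a_1=0$ and $a_2=\Gamma/4$. We also have $w_0=\frac12\Delta V+\frac{\varsigma^2}{12}p\cdot Hp$.

The difference $w_s-w_0$ need not be small, but it is a divergence:
\[
w_s-w_0=-s\,\nabla_q\cdot\mathbf w,\qquad
\mathbf w=\int\!\!\int_0^1\frac{(1-t)^2}2\,\big(y\cdot H(q-tsy)y\big)\,y\,\dd t\,\nu_B(\dd y)=\cO_p(1).
\]
Call a functional of $\phi$ \emph{admissible} if it is bounded by $\int\cO(\varsigma s^4)\sum_{i=1}^5|\nabla_q^i\phi|\,\dd\pi$.

In the first term of \eqref{eq:weak}, integrate the contribution of $w_s-w_0$ by parts in $q$, using
\[
\nabla_q(\pi\,\nabla V\cdot\nabla_p\phi)=\pi\big[H\nabla_p\phi-(\nabla V\cdot\nabla_p\phi)\nabla V+(\nabla V\cdot\nabla_p)\nabla_q\phi\big].
\]
The last summand gives an admissible term after an integration by parts in $p$. The first term of \eqref{eq:weak} is thus the sum of a cubic polynomial in $s$, an admissible term, and
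\begin{equation}\label{eq:pflux}
\tau s^3\int(w\nabla V+H\mathbf w)\cdot\nabla_p\phi\,\dd\pi
\end{equation}
for some $w=\cO_p(1)$.

In the second term of \eqref{eq:weak}, Taylor's formula in $q$ gives $\sM\phi-\phi=\sum_{j=1}^4s^j\cL_j\phi$ up to a remainder of order $s^5$. The operators $\cL_j$ contain only $q$-derivatives of positive order, with coefficients polynomial in $(\varsigma,p,\nabla V)$, and $\cL_1=\varsigma p\cdot\nabla_q$. Since $s\le\varsigma$, all terms of order $s^5$ are admissible. So is the product of $\cO_p(s^3)$ with $s\cL_1\phi$. The product of $s^2(w_s-w_0)$ with $(s\cL_1+s^2\cL_2)\phi$ is admissible after one integration by parts in $q$.

What remains is a quartic polynomial in $s$. Its top coefficient is polynomial in $\varsigma$, so up to an admissible term we may replace it by its value at $\varsigma=0$:
\[
\int\Big[\tfrac12\Delta_q^2\phi-\nabla V\cdot\nabla_q\Delta_q\phi+\tfrac12\nabla V\cdot\nabla_q^2\phi\,\nabla V\Big]\dd\pi
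-\int\big(\tfrac14\Gamma-\tfrac12\Delta V\big)A_q\phi\,\dd\pi .
\]
This value is zero. Integration by parts shows that the first integral equals $\frac12\int H:\nabla_q^2\phi\,\dd\pi$. The second has the same value, because polarizing \eqref{eq:bochner} gives
\[
\int(\Gamma-\Delta V)A_q\phi\,\dd\pi=\int H:\nabla_q^2\phi\,\dd\pi+\tfrac12\int\Gamma\,A_q\phi\,\dd\pi .
\]

We have shown that $\int r\phi$ is the sum of \eqref{eq:pflux}, an admissible term, and a cubic polynomial in $s$ whose coefficients do not depend on $s$. This expansion and part (ii) remain valid as $s\downarrow0$ with $\varsigma,V,\phi$ fixed. By (ii), the cubic polynomial is of order $s^4$, so it vanishes identically. Therefore $\int r'\phi$ is admissible. By mollification in $p$, this bound extends to functions that are only measurable in $p$.

Finally, let $\phi$ be bounded and uniformly Lipschitz in $q$. Put $\phi_\theta=\E\phi(q+\theta\xi,p)$ with $\theta=\varsigma^{1/5}/\Lambda$. For $1\le i\le5$,
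\[
|\nabla_q^i\phi_\theta|\le\theta^{-4}\,\E\big[\cO(1)\,|\nabla_q\phi|(q+\theta\xi,p)\big].
\]
We apply admissibility to $\phi_\theta$, and the pointwise bound $r'=\cO(s^4)\pi$ to $\phi-\phi_\theta$. After a change of variables,
\[
\Big|\int r'\phi\Big|\le\int\cO\big(s^4(\varsigma\theta^{-4}+\theta)\big)|\nabla_q\phi|\,\dd\pi
=\int\cO(\varsigma^{1/5}s^4)\,|\nabla_q\phi|\,\dd\pi .
\]
This completes the proof of Lemma~\ref{lem:sigma}. \qed

\end{document}
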